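# A nearly tight memory threshold for black-box self-training under expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal ensembles improve self-training under distribution shifts, but how much of the past do they need? We answer this question up to logarithmic factors in a black-box model. A supervised learner is repeatedly trained on pseudo labels, which are computed from the predictions of a source classifier and $M$ stored models on two views of an unlabeled input. Suppose that the learner's class contains the true classifier, that each target subpopulation has constant mass and conductance $\phi$, and that the source favors the correct label on each subpopulation by a margin $\gamma$ bounded away from one. The worst-case memory requirement is then $\tilde\Theta((\phi\gamma)^{-2})$.

Below this threshold, there is a binary problem on which no pseudo-labeling rule ever gains more than $O(\phi\gamma)$ over the source. This holds with unlimited data, unlimited rounds, and a learner that is optimal up to any prescribed inverse-polynomial tolerance. Above the threshold, an explicit temporal ensemble converges exponentially fast to error $O((\alpha+\tau)/\phi)$ and stays there. Here $\alpha$ is the probability that two views have different labels, $\tau$ is the learner's tolerance, and both must be at most a small multiple of $\phi\gamma$. No independence between iterations is assumed.

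## 1 Introduction

Source-free adaptation starts from a classifier trained on one distribution and tries to improve it with unlabeled data from another. Self-training does so by fitting each new model to labels produced by earlier ones, so it can preserve mistakes as well as correct them.

A common remedy is to remember past predictions [1, 2]. Joo and Klabjan [3] propose Anchored Confidence (AnCon), which smooths pseudo labels with a vote over past confident predictions. They prove that the error of this vote at an input decays exponentially under two conditions. The votes must be right more than half of the time at that input, and their correctness must be conditionally independent across iterations. The second condition sets aside the central difficulty, since each voter is trained to agree with its predecessors. Their analysis also leaves open whether a better rule could do without a long memory.

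Expansion theory explains why the errors of a source model can be corrected at all [4–7]. It shows that an accurate classifier is identified by agreement with the source together with consistency across views. It does not determine the resources that repeated pseudo-labeling needs to find this classifier. We therefore ask: *How many past models must self-training remember in order to become asymptotically correct?*

Under the assumptions of Section 2, with subpopulations of constant mass and $\gamma$ bounded away from one, the answer is $\tilde\Theta((\phi\gamma)^{-2})$. Our contributions are as follows.

**1)** Our main result is a worst-case lower bound for all black-box pseudo-labeling rules, including nonlinear, randomized and time-varying ones. With fewer stored models, no number of rounds improves the source by more than $O(\phi\gamma)$.

**2)** We give a temporal ensemble that matches this memory up to logarithmic factors when $\alpha+\tau$ is small enough. Its memory does not depend on the desired accuracy, and its guarantee holds for arbitrarily long training.

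**3)** We derive a necessary averaging horizon for moving-average teachers with Lipschitz rules. For classes of finite Natarajan dimension, we also show that our ensemble can reuse one unlabeled sample forever.

## 2 Background

**Notation and setup.** An unlabeled example is an exchangeable pair $(X,X')$, such as two augmentations of one target image. The input space is partitioned into unknown subpopulations $C_j$, each of mass at least $\pi$. The true classifier $y:\mathcal X\to[K]$ takes a constant value $y_j$ on $C_j$. The source classifier $a:\mathcal X\to[K]\cup\{\perp\}$ may abstain, for instance when its confidence is low.

We write $\operatorname{err}(b)=P(b(X)\ne y(X))$. The one-hot vector of $k$ is $\mathbf e_k$, with $\mathbf e_\perp=0$. The map $\operatorname{clip}$ projects each coordinate onto $[-1,1]$. Let $\phi,\gamma\in(0,1]$.

**Assumption 2.1 (Expansion).** For every $j$ and measurable $S\subseteq C_j$,
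$$P(X\in S,\ X'\in C_j\setminus S)\ \ge\ \phi\min\{P(S),P(C_j\setminus S)\}.$$

**Assumption 2.2 (Consistency).** $P(y(X)\ne y(X'))\le\alpha$.

**Assumption 2.3 (Edge).** The source has edge $\gamma$. That is, for every $j$ and $k\in[K]\setminus\{y_j\}$,
$$P(a(X)=y_j\mid C_j)\ \ge\ P(a(X)=k\mid C_j)+\gamma .$$

The last assumption, taken from [6], concerns averages over subpopulations. It allows the source to be deterministically wrong on a large set.

**Black-box learner.** Fix a class $\mathcal H$ of classifiers with $y\in\mathcal H$. A weighted pseudo label is described by a *reward* $r(x,x')\in[-1,1]^K$. A learner is *$\tau$-accurate* if, given $r$, it returns $h\in\mathcal H$ with
$$\mathbb E\,r_{h(X)}(X,X')\ \ge\ \sup_{h'\in\mathcal H}\mathbb E\,r_{h'(X)}(X,X')-\tau .$$
This is ordinary weighted classification, in which $X$ carries label $k$ with weight $1+r_k$.

**Self-training with memory $M$.** A scheme with memory $M$ stores at most $M$ models returned by the learner. In each round it does the following.

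1. It issues a reward that depends on $(x,x')$ only through the predictions of $a$ and the stored models at $x$ and $x'$.
2. It receives a new model.
3. It chooses which models to keep.

Its prediction at a test input is any, possibly randomized, function of the predictions of $a$ and the stored models there. The choice of rules and of discarded models is unrestricted. It may depend on the whole history and even on the target distribution. Vanilla self-training has $M=1$, and a vote over a window of $M$ models has memory $M$.

## 3 The memory threshold

Section 3.1 shows that a short memory fails. Section 3.2 constructs a temporal ensemble with bounded memory, and Section 3.3 shows that it succeeds.

### 3.1 A short memory cannot correct the source

For labels $\pm1$, define the *signal* of a reward by $q(X)=\frac12\mathbb E[r_{+1}-r_{-1}\mid X]$. Up to an additive constant, the learner's objective is $\mathbb E[h(X)q(X)]$. The following theorem is proved in Appendix A.1.

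**Theorem 3.1.** *Fix $\bar\gamma\in(0,1)$. There are $c,C>0$, depending only on $\bar\gamma$, with the following property. Let $0<\gamma\le\bar\gamma$, $0<\phi\le c$ and $\tau\in(0,1)$, and let $M$ be an integer with*
$$1\le M\le \frac{c}{(\phi\gamma)^2\,\log(1/(\phi\gamma))\,\log^2(e/\tau)} .\tag{1}$$
*Then there are*

- *a binary problem satisfying Assumptions 2.1–2.3 with $\alpha=0$, $\pi=1/2$ and $\operatorname{err}(a)=(1-\gamma)/2$,*
- *a countable class $\mathcal H\ni y$, and*
- *a $\tau$-accurate learner,*

*such that every scheme with memory $M$ has error at least $\operatorname{err}(a)-C\phi\gamma$ after every number of rounds. Moreover, in every round with $\mathbb E|q(X)|\ge\tau$, the learner returns an exact maximizer over $\mathcal H$, and $y$ is strictly suboptimal.*

The theorem applies even to a source that is 99% accurate. The tolerance enters only through a logarithm, so making it polynomially smaller barely helps. The proof also lets the scheme see a perfectly calibrated confidence for the source, together with the predictions at all possible views of $x$.

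The obstacle is not the size of $\mathcal H$. A run of $T$ rounds remains valid for the class of at most $T+1$ classifiers formed by $y$ and the returned models. Since such a run stores at most $T$ models, (1) is also a lower bound on the number of rounds.

**Why information does not accumulate.** In our construction, a second view moves the posterior of the label by only $O(\phi\gamma)$. The class contains *decoys*, which look like random draws from the source's probabilities, tilted by $\delta\approx\phi\gamma$ toward the current pseudo label. As long as the stored models reveal little, a decoy fits the pseudo label better than the truth does. Each decoy passes on only about a $\delta^2$ fraction of the information used to train it. If $M\delta^2$ is small, information therefore decays from one generation to the next, and the stored models continue to reveal little.

The same argument limits moving averages, although they depend on infinitely many models. The proof is in Appendix A.2.

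**Corollary 3.1.1.** *In the setting of Theorem 3.1, consider a scheme that keeps $a$ and the average $F_{t+1}=(1-\eta)F_t+\eta h_t$, where $F_0\in[-1,1]$ is a function of $a$. Suppose that its rewards and prediction probabilities are $\Lambda$-Lipschitz in the values of $F_t$, in the maximum norm, with $\Lambda\ge1$. If $\log(\Lambda/\tau)/M\le\eta\le1$, then for some $3\tau$-accurate learner its error is always at least $\operatorname{err}(a)-C\phi\gamma-\tau$.*

Thus, when $\Lambda$ and $1/\tau$ are polynomial in $1/(\phi\gamma)$, the averaging horizon $1/\eta$ must be $\tilde\Omega((\phi\gamma)^{-2})$.

### 3.2 Constructing an anchored temporal ensemble with bounded memory

A long memory alone is not enough. If $a\in\mathcal H$ and the pseudo label at $x$ is a positive combination of past predictions at $x$, an exact learner returns $a$ forever. We instead compare the votes received by the two views.

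The algorithm runs in phases. A phase takes an anchor $b:\mathcal X\to[K]\cup\{\perp\}$ and a scale $\theta\in(0,\phi/4]$, and sets
$$\lambda=\phi/2,\qquad \eta=\theta^2/4,\qquad T=T(\theta)=\lceil 6\theta^{-2}\log(4/\theta)\rceil .$$

1. **Initialization.** Let $f_0$ be the one-hot encoding of $b$, with abstentions replaced by class 1.
2. **Ensemble update.** For $t=0,\dots,T-1$, let $h_t$ be the learner's answer to
$$r^{(t)}(x,x')=\frac12\left[\lambda\,\mathbf e_{b(x)}+\operatorname{clip}\!\left(\frac{f_t(x')-f_t(x)}{\theta}\right)\right],\tag{2}$$
and set $f_{t+1}=(1-\eta)f_t+\eta\,\mathbf e_{h_t}$.
3. **Anchor update.** Return $b^+(x)=\arg\max_k\sum_{t<T}(1-\eta)^{T-1-t}\mathbf 1(h_t(x)=k)$, breaking ties by the smallest label.

We start from $b_0=a$ and set $b_{m+1}=b_m^+$. The first phase uses $\theta_0=\phi\gamma\pi/160$, and later phases use $\theta_1=\phi/80$. The scheme always predicts with its latest anchor.

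As in AnCon, the ensemble averages hard predictions. Unlike in AnCon, an input's own votes from the current phase enter (2) with a negative sign. A vote is reinforced through the other view, rather than through its own repetition.

### 3.3 Asymptotic correctness without independence

The following theorem is proved in Appendix A.3.

**Theorem 3.2.** *Suppose that Assumptions 2.1–2.3 hold, $y\in\mathcal H$, the learner is $\tau$-accurate, and $\alpha+\tau\le\phi\gamma\pi/320$. Let*
$$T_0=T(\theta_0)=\tilde O((\phi\gamma\pi)^{-2}),\qquad T_1=T(\theta_1)=\tilde O(\phi^{-2}).$$
*The scheme of Section 3.2 has memory $2T_0$. For every $m\ge1$, after $T_0+(m-1)T_1$ rounds it satisfies*
$$\operatorname{err}(b_m)\ \le\ 2^{-m}+\frac{80(\alpha+\tau)}{\phi}.\tag{3}$$

When $\alpha=\tau=0$, the vote is asymptotically correct at an exponential rate. This is the kind of conclusion sought in [3], here for a modified algorithm and in terms of overall target error. The learner's mistakes may be arbitrarily dependent across rounds.

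To compare the two theorems, take $\pi=1/2$, $\alpha=0$ and $\tau=(\phi\gamma)^k/640$ for any fixed $k\ge1$. The memory that suffices and the memory that fails then differ by a factor $O(\log^4(1/(\phi\gamma)))$. The term $\alpha/\phi$ in (3) is unavoidable (Appendix B.1).

Bounded memory also limits how much the algorithm can overfit. The next result is proved in Appendix A.4.

**Corollary 3.2.1.** *Suppose that Assumptions 2.1–2.3 hold and $\mathcal H\ni y$ has Natarajan dimension $d\ge1$. In every round, let the learner maximize the empirical reward on the same $n$ i.i.d. pairs. For $\zeta\in(0,1)$ and a universal constant $C$, put*
$$\tau=C\sqrt{\frac{T_0\,d\log(nK)+\log(1/\zeta)}{n}} .$$
*If $\alpha+\tau\le\phi\gamma\pi/320$, then with probability at least $1-\zeta$, (3) holds for all $m$ simultaneously.*

## 4 Related work

**Self-training under expansion.** Balcan, Blum and Yang [4] analyze iterative co-training when confident predictions are never wrong. Wei et al. [5] and Cai et al. [6] allow wrong pseudo labels and study global minimizers of consistency-regularized problems. The bound in [6] has the form $O(\alpha/(\phi\gamma))$ and is the closest statistical predecessor of our Lemma A.4. It uses vertex expansion and worst-case consistency, whereas we use average-case versions as in [8], so the assumptions are not identical. Lang et al. [7] treat average-case robustness and partial coverage. None of these works gives a memory lower bound.

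**Dynamics of self-training.** Frei et al. [9] prove convergence for linear classifiers on certain mixtures. Wu et al. [10] describe a trade-off between denoising and forgetting with Gaussian covariates. Sójka et al. [11] observe that moving-average teachers can collapse on long test sequences, which makes guarantees that are uniform in time relevant.

**Boosting.** Each phase of our algorithm is a Frank–Wolfe method [12]. Boosting with a graph smoothness penalty is an established idea [13, 14], and Lemma A.3 uses a Cheeger-type argument in the style of [15]. Our addition is an analysis whose error terms scale with the anchor's error, so that later phases have a fixed length. Supplying random, barely useful hypotheses is a standard way to prove lower bounds for boosting [16, 17]. Those bounds limit rounds or the size of a vote, while ours must survive unlimited replacement of the stored models.

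**Information decay.** Lemma A.2 is related to signal decay in noisy circuits [18]. The closest memory lower bound we know is that of Jain et al. [19], who show that finite message alphabets shift the reconstruction threshold on trees. Their constraint is on the bits in a message. Ours is on the number of trained models, and the noise comes from the learner.

## 5 Conclusion

Under expansion, black-box self-training needs a long memory in the worst case. For subpopulations of constant mass, about $(\phi\gamma)^{-2}$ stored models separate being stuck near the source from converging exponentially fast. Appendix B.2 discusses the limits of this conclusion.

## A Proof of claims

### A.1 Proof of Theorem 3.1

Put $\omega=1-\bar\gamma$. Constants in this proof and in Lemmas A.1–A.2 depend only on $\omega$. Let $L$ be a sufficiently large integer, fixed below, and put $\sigma=\gamma/L$.

**Two nearby Markov chains.** Let $\mathcal Z=\{\pm(2i-1)/(2L):i\in[L]\}$. Define $\psi(z)=A_0\operatorname{clip}(4z/\omega)$, where $A_0$ is chosen so that $|\psi|$ has average $\gamma$ on $\mathcal Z$. For $L\ge2/\omega$, at most a fraction $\omega/2$ of the states have $|z|<\omega/4$. Hence
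$$|\psi|\le A_0\le\frac{\gamma}{1-\omega/2}\le1-\frac\omega2,$$
and $\psi$ changes by at most $C\sigma$ between adjacent states.

For $s=\pm1$, let $\nu_s(z)=(1+s\psi(z))/(2L)$. For adjacent $z,z'$, let
$$Q_s(z,z')=\tfrac14\min\{1,\nu_s(z')/\nu_s(z)\},$$
and put the remaining probability on staying at $z$. This chain is reversible with respect to $\nu_s$. For large $L$, each nonzero transition probability is at least $1/8$ and changes by at most $C\sigma$ with $s$. Thus, for every possible transition,
$$\left|\log\frac{Q_{+1}(z,z')}{Q_{-1}(z,z')}\right|\le C\sigma .\tag{4}$$

**The target distribution.** Let $G=\langle g_1,\dots,g_4\mid g_i^2=o\rangle$, with identity $o$. The edges $\{v,vg_i\}$ form a 4-regular tree. An input is $x=(s,z,U)$, generated as follows.

- The label $y(x)=s$ is uniform in $\{\pm1\}$.
- The field $z:G\to\mathcal Z$ is a tree-indexed Markov chain with $z(o)\sim\nu_s$. It is copied across edges of types 1, 2 and 3, and moves by $Q_s$ across edges of type 4.
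- The seeds $U_i(v)$, for $i\in\mathbb N$ and $v\in G$, are i.i.d. uniform on $[-1,1]$ and independent of $(s,z)$.

Let $x^v=(s,z(v\,\cdot),U(v\,\cdot))$ be the input re-rooted at $v$. By reversibility, re-rooting preserves the law. Set $X'=X^{g_I}$, where $I$ is independent and uniform in $[4]$. Each $g_i$ is an involution, so the pair is exchangeable.

The subpopulations are the two classes, so $\alpha=0$ and $\pi=1/2$. The source is $a(x)=\operatorname{sign}z(o)$. In each class its edge is $\sum_z\nu_s(z)\,s\operatorname{sign}z=\gamma$. Also,
$$\mathbb E[s\mid z(o)]=\psi(z(o)),\qquad \mathbb E|\psi(z(o))|=\gamma .$$

By Lemma A.1, each class has conductance at least $c_1/L$. Take $L=\lfloor c_1/\phi\rfloor$, which is large because $\phi\le c$. Then Assumption 2.1 holds, and $\sigma$ is within a constant factor of $\phi\gamma$.

**The class.** We define decoys $h_1,h_2,\dots$ recursively, and abbreviate $h_j(x^v)$ to $h_j(v)$. For a finite index set $J$, let $\mathbf t_J(v)$ list the values of $z$ and of $h_j$, $j\in J$, at the five vertices $v,vg_1,\dots,vg_4$.

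Consider the pairs $(J,u)$ in which $|J|\le M$ and $u$ maps the finitely many possible lists $\mathbf t_J$ to $\{\pm1\}$. There are countably many such pairs. Choose a sequence $(J_i,u_i)$ that contains all of them and satisfies $J_i\subseteq[i-1]$. To obtain one, list every pair infinitely often and replace entries that violate the constraint by $(\emptyset,+1)$.

For a parameter $0<\delta\le\omega/4$, define
$$h_i(x)=+1\quad\Longleftrightarrow\quad U_i(o)\le\psi(z(o))+\delta\,u_i(\mathbf t_{J_i}(o)).\tag{5}$$
Thus $h_i(v)$ depends only on $z$, on $U_i(v)$, and on seeds of index below $i$. Its average over $U_i(v)$ is $\psi(z(v))+\delta u_i(\mathbf t_{J_i}(v))$. Let $\mathcal H=\{y,h_1,h_2,\dots\}$.

For $|J|\le M$, put
$$Y_J=\mathbb E[s\mid\mathbf t_J(o)]-\psi(z(o)).$$
Choose $p=2+\log(1/\tau)$ and $\delta=2eA_1\sqrt p\,\sigma$, with $A_1$ from Lemma A.2. If $c$ is small enough, (1) implies $\delta\le\omega/4$ and the hypothesis of that lemma, for both exponents $2$ and $p$. Consequently,
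$$\mathbb E|Y_J|\le\sqrt2A_1\sigma,\qquad 
\mathbb E(|Y_J|-\delta/2)_+\le\frac{\mathbb E|Y_J|^p}{(\delta/2)^{p-1}}\le\frac\delta2e^{-p}<\frac{\delta\tau}2 .\tag{6}$$

**The learner.** Suppose that the stored models are the decoys indexed by $J$. The signal $q$ is then a function of $\mathbf t_J(o)$, and $|q|\le1$. For every $i$ exceeding all indices in $J$, averaging over $U_i(o)$ gives
$$\mathbb E[h_iq]\le\mathbb E[\psi(z(o))q]+\delta\,\mathbb E|q| .$$
Equality holds for an index $i_*$ with $(J_{i_*},u_{i_*})=(J,\operatorname{sign}q)$, where $\operatorname{sign}0=1$. Only finitely many indices remain, so a best decoy exists. By (6),
$$\mathbb E[h_{i_*}q]-\mathbb E[yq]=\delta\,\mathbb E|q|-\mathbb E[Y_Jq]
\ \ge\ \frac\delta2\mathbb E|q|-\mathbb E(|Y_J|-\delta/2)_+
\ >\ \frac\delta2\left(\mathbb E|q|-\tau\right).$$
A best decoy is therefore always $\tau$-optimal in $\mathcal H$, and it strictly beats $y$ when $\mathbb E|q|\ge\tau$. Let the learner return a best decoy on all rewards of this form, and any $\tau$-optimal classifier on other rewards. By induction, a scheme with memory $M$ only ever stores decoys.

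**The error.** At any time, conditionally on the scheme's random choices, its prediction $\hat y$ is a function of $\mathbf t_J(o)$ for some $|J|\le M$. Hence
$$\mathbb E[s\hat y]\le\mathbb E|\psi(z(o))+Y_J|\le\gamma+\sqrt2A_1\sigma .$$
Its error is $(1-\mathbb E[s\hat y])/2\ge(1-\gamma)/2-C\phi\gamma$. ∎

### A.2 Proof of Corollary 3.1.1

Let the learner return a $3\tau$-optimal classifier, choosing a decoy whenever possible. Suppose that all answers so far are decoys. If there are more than $M$ of them, discard all terms of $F_t$ except the last $M$. This changes $F_t$ by at most $e^{-\eta M}\le\tau/\Lambda$, so it changes rewards and prediction probabilities by at most $\tau$.

By Appendix A.1, some decoy is $\tau$-optimal for the truncated reward. It is then $3\tau$-optimal for the actual reward, so the next answer is again a decoy. The error bound of Appendix A.1 applies to the truncated prediction, and the actual error differs from it by at most $\tau$. ∎

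### A.3 Proof of Theorem 3.2

The anchor $b_m$, $m\ge1$, is a function of the models of one phase. The scheme therefore stores only the current and previous phases. Since $T_1\le T_0$, its memory is at most $2T_0$.

Lemma A.4 applied to the first phase gives
$$\operatorname{err}(b_1)\le20\pi\left(\tfrac1{320}+\tfrac1{160}\right)\le\pi/4 .$$
Suppose that $\operatorname{err}(b_m)\le\pi/4$. Then $b_m$ errs on at most a quarter of each subpopulation, so it has edge $1/2$. Lemma A.4 with $\theta=\phi/80$ gives
$$\operatorname{err}(b_{m+1})\le\frac{40(\alpha+\tau)}\phi+\frac12\operatorname{err}(b_m)\le\frac\pi8+\frac\pi8 .$$
The recursion thus holds for every $m\ge1$, and summing the geometric series proves (3). ∎

### A.4 Proof of Corollary 3.2.1

We make the usual measurability assumptions on $\mathcal H$. Consider all functions $(x,x')\mapsto r_{h(x)}(x,x')$, where $h\in\mathcal H$ and $r$ is a reward that the algorithm could issue. Each is specified by at most $2T_0+1$ members of $\mathcal H$ and by one of at most $3T_0$ formulas. Indeed, the formula depends only on the position within the phase and on whether the phase is the first, the second or a later one.

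By Natarajan's lemma, $\mathcal H$ has at most $(2nK^2)^d$ restrictions to $2n$ points [23, Chapter 29]. Our functions therefore have at most $3T_0(2nK^2)^{d(2T_0+1)}$ restrictions to $n$ pairs.

For a $[-1,1]$-valued class with at most $N$ restrictions to any $n$ examples, symmetrization, Massart's lemma and McDiarmid's inequality bound the uniform deviation by $O(\sqrt{\log(2N/\zeta)/n})$ with probability $1-\zeta$ [23, Chapter 26]. For large enough $C$, this is at most $\tau/2$. On that event, every empirical maximizer is $\tau$-accurate in every round, and Theorem 3.2 applies. ∎

### A.5 Supporting lemmas

**Lemma A.1.** *The distribution in Appendix A.1 satisfies Assumption 2.1 with constant $c_1/L$.*

*Proof.* Condition on $s$ throughout. Let $u$ be the indicator of a set $S$, and put $w(z)=\mathbb E[u\mid z(o)=z]$. Let
$$\Delta=P(u(X)\ne u(X'))=2P(X\in S,X'\notin S),\qquad \Delta_i=P(u(X)\ne u(X^{g_i}))\le4\Delta .$$

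Let $G_0=\langle g_1,g_2,g_3\rangle$. The field $z$ is constant on $G_0$. Attach to each $v\in G_0$ its seeds and the entire branch behind its edge of type 4. Given $z(o)$, these objects are i.i.d. and determine the input. Re-rooting at $g_1,g_2,g_3$ translates them.

For i.i.d. labels on a group, averaging over the generator shifts has the same norm on mean-zero $L^2$ functions as simple random walk on the Cayley graph [20, Corollary 2.2]. That result is stated for uniform labels. Its upper bound applies here because our labels can be generated from uniform ones. For the 3-regular tree, the norm is $2\sqrt2/3$ [21]. Writing $w$ for $w(z(o))$, we obtain
$$\frac13\sum_{i\le3}\Delta_i\ge2\left(1-\frac{2\sqrt2}3\right)\mathbb E(u-w)^2=\left(1-\frac{2\sqrt2}3\right)\mathbb E|u-w| ,$$
where the equality holds because $u$ is an indicator. Thus $\mathbb E|u-w|\le C\Delta$.

For adjacent states, $\nu_s(z)Q_s(z,z')\ge\omega/(16L)$. Therefore
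$$\frac{\omega}{16L}(\max w-\min w)\le\mathbb E|w(z(o))-w(z(g_4))|\le\Delta_4+2\,\mathbb E|u-w|\le C\Delta .$$
Finally,
$$\min\{P(S),1-P(S)\}\le\mathbb E|u-\mathbb Eu|\le\mathbb E|u-w|+\max w-\min w\le CL\Delta .\qquad∎$$

**Lemma A.2.** *There are constants $A,A_1$ with the following property. Let $p\ge2$, $\delta\le\omega/4$ and $\ell=\lceil\log_2(2/\sigma)\rceil$. If $Ap\ell M\delta^2\le1/4$, then $\|Y_J\|_p\le A_1\sqrt p\,\sigma$ for every $J$ with $|J|\le M$.*

*Proof.* An *observation* $O=(V,B)$ consists of a finite connected set $V\ni o$ and a finite set $B\subseteq\mathbb N\times V$. It reveals $z$ on $V$ and the bits $h_j(v)$ for $(j,v)\in B$. Put $Y_O=\mathbb E[s\mid O]-\psi(z(o))$, and
$$N_i=\sup\{\|Y_O\|_p:\ |V|\le5i,\ |B|\le5Mi\}\le2 .$$
Since $\|Y_J\|_p\le N_1$, it suffices to bound $N_1$.

Fix an observation admissible for $N_i$. First reveal $z(o)$, then the other values of $z$ in order of distance from $o$, and then the bits in nondecreasing order of their index $j$. This writes $Y_O$ as the sum of the increments, after $z(o)$, of the posterior mean of $s$.

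*Revealing a value of $z$.* By the Markov property and (4), the posterior log odds change by at most $C\sigma$. The increment is therefore at most $C\sigma$ in absolute value.

*Revealing a bit $H=h_j(v)$.* Let $\mathcal F$ be the information revealed before it, and put $\mu=\mathbb E[H\mid\mathcal F]$. Since $H$ is binary, the increment is
$$d=\operatorname{Cov}(s,H\mid\mathcal F)\,\frac{H-\mu}{1-\mu^2}.$$
Let $O'$ be the observation consisting of $\mathcal F$ and $\mathbf t_{J_j}(v)$. It adds at most four vertices and $5M$ bits, so it is admissible for $N_{i+1}$.

By the order of revelation, $U_j(v)$ is independent of $(s,O')$. With $u=u_j(\mathbf t_{J_j}(v))$, equation (5) gives
$$\mathbb E[H\mid s,O']=\psi(z(v))+\delta u .$$
In particular, $|\mu|\le1-\omega/4$. Both $z(v)$ and $z(o)$ are known under $\mathcal F$, and $u$ is known under $O'$. Hence
$$\operatorname{Cov}(s,H\mid\mathcal F)=\delta\operatorname{Cov}(s,u\mid\mathcal F)=\delta\operatorname{Cov}(Y_{O'},u\mid\mathcal F).$$
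The last covariance is at most $2\,\mathbb E[|Y_{O'}|\mid\mathcal F]$ in absolute value. Also, $|H-\mu|/(1-\mu^2)\le1/(1-|\mu|)\le4/\omega$. Conditional Jensen's inequality now gives
$$\|d\|_p\le(8\delta/\omega)\,N_{i+1}.$$

*Summing the increments.* For $p\ge2$, martingale differences satisfy $\|\sum_nd_n\|_p^2\le(p-1)\sum_n\|d_n\|_p^2$ [22]. Thus, for a constant $A$,
$$N_i^2\le Api\left(\sigma^2+M\delta^2N_{i+1}^2\right).$$
For $i\le\ell$, the hypothesis bounds this by $Api\sigma^2+N_{i+1}^2/4$. Iterating,
$$N_1^2\le Ap\sigma^2\sum_{i\ge1}i\,4^{1-i}+4^{1-\ell}\le(2A+1)\,p\sigma^2 .$$
Take $A_1=\sqrt{2A+1}$. ∎

For the remaining lemmas, let $\rho_\theta$ be the Huber function, equal to $u^2/(2\theta)$ for $|u|\le\theta$ and to $|u|-\theta/2$ otherwise. It is convex, its derivative is $\operatorname{clip}(u/\theta)$, and
$$wu\le\rho_\theta(u)+\frac{\theta w^2}2\quad(|w|\le1),\qquad \rho_\theta'(u)^2\le\frac{2\rho_\theta(u)}\theta .\tag{7}$$
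Write $\Delta u=u(X)-u(X')$. Fix an anchor $b$ with edge $\gamma_b>0$ and error $\epsilon=\operatorname{err}(b)$. For a simplex-valued function $f$, define
$$R(f)=\frac12\mathbb E\sum_k\rho_\theta(\Delta f_k),\qquad D(f)=\mathbb E[1-\langle\mathbf e_b,f\rangle],\qquad\Gamma=R+\lambda D,$$
with $\lambda=\phi/2$. Note that $R(\mathbf e_y)\le\alpha$ and $D(\mathbf e_y)=\epsilon$.

**Lemma A.3.** *Under Assumption 2.1, every simplex-valued $f$ satisfies*
$$\lambda\gamma_b\,\mathbb E[1-f_{y(X)}(X)]\le\Gamma(f)-\lambda\epsilon+\theta\epsilon .$$

*Proof.* Put $\kappa=\theta/\lambda$. Fix $j$ and $k$, let $\mu_k$ be a median of $f_k$ on $C_j$, and let $v=(f_k-\mu_k)_+$. Write $\mathbb E_j[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1(X,X'\in C_j)]$.

Each set $\{\rho_\kappa(v)>t\}\cap C_j$ with $t>0$ has at most half the mass of $C_j$. Integrate Assumption 2.1 over these sets, then use convexity, (7) and exchangeability:
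$$\begin{aligned}
\phi\,\mathbb E[\rho_\kappa(v)\mathbf 1_{C_j}]
&\le\mathbb E_j\big(\rho_\kappa(v(X))-\rho_\kappa(v(X'))\big)_+\\
&\le\mathbb E_j\big[\rho_\kappa'(v(X))(\Delta v)_+\big]\\
&\le\tfrac12\mathbb E_j\rho_\theta(\Delta v)+\tfrac\theta\kappa\,\mathbb E[\rho_\kappa(v)\mathbf 1_{C_j}].
\end{aligned}$$
Since $\theta/\kappa=\lambda=\phi/2$, this gives $\lambda\,\mathbb E[\rho_\kappa(v)\mathbf 1_{C_j}]\le\frac12\mathbb E_j\rho_\theta(\Delta v)$. The same bound holds for $v^-=(\mu_k-f_k)_+$.

We have $|\Delta v|+|\Delta v^-|=|\Delta f_k|$, and $\rho_\theta$ is superadditive on $[0,\infty)$. Adding the two bounds and summing over $j$ and $k$ gives
$$\lambda\,\mathbb E\sum_k\rho_\kappa(f_k-\mu_k)\le R(f),\tag{8}$$
where $\mu$ now denotes the vector of medians on the subpopulation of $X$.

Let $\bar b$ be the conditional mean of $\mathbf e_b$ on that subpopulation, and put $W=\mathbf e_b-\bar b$. Both $\mathbf e_y$ and $\mu$ are constant on subpopulations, where $W$ has mean zero. Therefore
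$$D(f)-\epsilon=\mathbb E\langle\mathbf e_b,\mathbf e_y-f\rangle=\mathbb E\langle\bar b,\mathbf e_y-f\rangle-\mathbb E\langle W,f-\mu\rangle .$$
By the edge condition, the first term on the right is at least $\gamma_b\,\mathbb E[1-f_y]$. For the second, $|W_k|\le1$ and $\mathbb E\|W\|_2^2\le\mathbb E\|\mathbf e_b-\mathbf e_y\|_2^2\le2\epsilon$. So (7) and (8) give
$$\lambda\,\mathbb E\langle W,f-\mu\rangle\le R(f)+\tfrac{\lambda\kappa}2\mathbb E\|W\|_2^2\le R(f)+\theta\epsilon .$$
Combining the last two displays proves the claim. ∎

**Lemma A.4.** *Suppose that Assumptions 2.1 and 2.2 hold, $y\in\mathcal H$, and the learner is $\tau$-accurate. One phase with anchor $b$ and scale $\theta\le\phi/4$ gives*
$$\operatorname{err}(b^+)\le\frac{20(\alpha+\tau+\theta\epsilon)}{\phi\gamma_b}.$$

*Proof.* Write $\Gamma_t=\Gamma(f_t)$, $D_t=D(f_t)$ and $\Gamma_*=\alpha+\lambda\epsilon+2\tau$.

*One round.* By exchangeability, the derivative of $\Gamma$ at $f_t$ in a direction $v$ is $-2\,\mathbb E\langle r^{(t)},v(X)\rangle$. Take $v=\mathbf e_{h_t}-f_t$. By the learner's guarantee and convexity, this derivative is at most
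$$\Gamma(\mathbf e_y)-\Gamma_t+2\tau\le\Gamma_*-\Gamma_t .$$

Since $\rho'_\theta$ is $1/\theta$-Lipschitz, the second-order remainder of the step $\eta v$ is at most
$$\frac{\eta^2}{4\theta}\mathbb E\|\Delta v\|_2^2\le\frac{\eta^2}\theta\mathbb E\|v\|_2^2 .$$
Pointwise, $\|v\|_2^2\le2$ if $h_t\ne b$, and $\|v\|_2^2\le2(1-\langle\mathbf e_b,f_t\rangle)$ if $h_t=b$. Hence $\mathbb E\|v\|_2^2\le2(D(\mathbf e_{h_t})+D_t)$. Using $\eta=\theta^2/4$, we obtain
$$\Gamma_{t+1}\le(1-\eta)\Gamma_t+\eta\Gamma_*+\tfrac{\theta\eta}2\left(D(\mathbf e_{h_t})+D_t\right).\tag{9}$$

*Absorbing the remainder.* Put
$$\Psi_t=\Gamma_t-\tfrac\theta2D_t\ge0,\qquad\beta=\frac{\theta}{\phi-\theta}\le\frac13 .$$
Then $\frac\theta2D_t\le\beta\Psi_t$ and $\beta\lambda\le2\theta/3$. Because $D$ is affine, $\eta D(\mathbf e_{h_t})=D_{t+1}-(1-\eta)D_t$. Substituting into (9) gives
$$\Psi_{t+1}\le(1-\eta(1-\beta))\Psi_t+\eta\Gamma_* .$$

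The classifier encoded by $f_0$ has error at most $\epsilon$. So $R(f_0)\le\alpha+2\epsilon$, $D_0\le\epsilon$, and $\Psi_0\le\alpha+3\epsilon$. Our choice of $T$ gives $e^{-2\eta T/3}\le\theta/4$. Consequently,
$$\Gamma_T\le(1+\beta)\Psi_T\le\tfrac\theta3(\alpha+3\epsilon)+(1+3\beta)\Gamma_*\le\lambda\epsilon+3\alpha+4\tau+3\theta\epsilon .$$

*The vote.* Lemma A.3 now yields
$$\mathbb E[1-(f_T)_y]\le\frac{8(\alpha+\tau+\theta\epsilon)}{\phi\gamma_b}.$$
The returned models have total weight $1-(1-\eta)^T\ge15/16$ in $f_T$. Wherever $b^+$ errs, at least half of this weight is on wrong labels, so $1-(f_T)_y\ge15/32$. Markov's inequality completes the proof. ∎

## B Additional results and discussions

### B.1 The error floor

Let $\phi\le1/2$ and $\beta\le1/3$. Take three inputs $x_+,x_-,x_0$ with masses $(1-\beta)/2$, $(1-\beta)/2$ and $\beta$. Give each of the four ordered pairs joining $x_0$ to $x_\pm$ probability $\phi\beta$, and put the remaining mass on pairs with $X=X'$. The source labels $x_\pm$ correctly as $\pm1$ and abstains at $x_0$.

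The point $x_0$ may belong to either subpopulation. Both choices satisfy Assumptions 2.1–2.3 with $\alpha=2\phi\beta$, $\gamma=1/2$ and $\pi=1/3$. If $\mathcal H$ contains both labelings, no algorithm can distinguish them. Its expected error is therefore at least $\beta/2=\alpha/(4\phi)$ on one of them.

### B.2 Limitations and future directions

Theorem 3.1 is a worst-case statement about a constructed distribution and class, with a learner that works at the population level. It does not cover methods that inspect features, average network weights, or sample long chains of views. A class that can represent its own ensembles may need far less memory.

Theorem 3.2 concerns a modified algorithm and does not analyze AnCon itself. It needs lower bounds on $\phi$, $\gamma$ and $\pi$. It also assumes a learner for weighted classification, a problem that is computationally hard for many classes. We have not tested the algorithm experimentally.

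We do not know whether the dependence on $\pi$ is optimal. Without any bound on $\pi$, Lemma A.4 still gives error $20(\alpha+\tau)/(\phi\gamma)+\varepsilon$ with memory $\tilde O((\phi\gamma\varepsilon)^{-2})$. Settling this dependence and closing the logarithmic gap remain open.
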